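\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Rank-One Equivalence and the Critical Window\\ in Symmetric Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Hussein Morsi and Rahman [arXiv:2609.06971] recently showed, for even order and under an analyticity hypothesis, that the mutual information of the spiked tensor model of size $N$ and fixed rank $M$ is $M$ times its rank-one value up to ${\rm o}(N)$. We prove that for every order $p\ge3$ and every bounded centered prior, the equivalence holds for the posterior distribution itself. Away from the detection threshold, the posterior is asymptotically equal in total variation to the symmetrized product of the $M$ rank-one posteriors when $M\ll N^{(p-2)/2}$, and is asymptotically singular to it when $M\gg N^{(p-2)/2}$. At every rank, the mutual information is $M$ times its rank-one value, minus $\ln M!$ above the threshold, up to ${\rm O}(M^2/N^{p-2})$. We also resolve the first-order transition itself, under a uniqueness condition that we verify for the Rademacher prior. In a window of width $N^{-1/2}$, the spikes become visible independently, at Gaussian thresholds with an explicit variance. The resulting profile of the mutual information holds exactly when $M={\rm o}(N^{p-3/2})$.
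\end{abstract}

\section{Introduction}
When a noisy tensor contains several rank-one signals, each of them is interference for the others. The spiked tensor model of Montanari and Richard \cite{MR} is the standard setting in which to ask what this interference costs. In this paper we compare it with the ideal situation in which each signal is inferred after all the others have been subtracted.

We work with the \textit{rank-$M$, order-$p$, symmetric spiked tensor model} as normalized in \cite{HR}. The signal $X$ has columns $x_1,\ldots,x_M\in\R^N$, called spikes, and the data are
\begin{equation}\label{model}
Y=\sqrt{\frac{\lambda(p-1)!}{N^{p-1}}}\sum_{j=1}^Mx_j^{\otimes p}+Z\in\R^{\mathcal I},\qquad\mathcal I:=\{1\le i_1\le\cdots\le i_p\le N\}.
\end{equation}
Here $Z$ has i.i.d. standard normal entries and $\lambda>0$ is the signal-to-noise ratio (SNR). The entries of $X$ are i.i.d. with a centered law $\pP_X$, whose variance we set to one by rescaling $\lambda$. Inference is Bayes-optimal. We write $\Pi_Y$ for the \textit{posterior} of $X$ and $I_{N,M}:=I(X;Y)$. The \textit{partition function} $Z_{N,M}$ is the likelihood ratio of the model against pure noise, evaluated at $Y$.

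For $M=1$, the leading order is known \cite{LML,BM}. Let $x_0\sim\pP_X$, $z\sim\mathcal N(0,1)$, and
\begin{equation*}
\zeta_r(y):=\int e^{\sqrt ryx-rx^2/2}\,d\pP_X(x),\qquad\psi(r):=\E\ln\zeta_r(\sqrt rx_0+z).
\end{equation*}
With $r(u):=\lambda u^{p-1}$ and $v(u):=\frac{p-1}p\lambda u^p$, the \textit{replica symmetric potential} is $F(u,\lambda):=\psi(r(u))-v(u)/2$, and
\begin{equation}\label{RS}
\lim_{N\to\infty}\tfrac1N\E\ln Z_{N,1}=f(\lambda):=\sup_{u\ge0}F(u,\lambda).
\end{equation}
For $p\ge3$, we have $f(\lambda)=0$ exactly when $\lambda\le\lambda_c$, where
\begin{equation}\label{lc}
\frac{p-1}{2p}\lambda_c^{-1/(p-1)}=\max_{r>0}\frac{\psi(r)}{r^{p/(p-1)}}.
\end{equation}
The maximum is attained because $\psi(r)={\rm O}(\min\{r,r^2\})$. Thus the transition at $\lambda_c$ is of first order. For $\lambda<\lambda_c$, we have $F(u,\lambda)<0$ for all $u>0$.

At fixed $M$, the limit is a variational problem over $M\times M$ matrices \cite{LBM,RR}. Barbier, Ko, and Rahman \cite{BKR} reduced this problem to rank one for $p=2$, and allowed $M={\rm o}(\sqrt{\ln N})$. Hussein Morsi and Rahman \cite{HR} obtained the reduction for even $p$ and fixed $M$, and conjectured it for $M={\rm o}((\ln N)^{1/p})$. Both works assume analyticity in $\lambda$ away from one point. In a parallel line of work, sharp detection thresholds were found in \cite{Chen,JLM} for one spike, and by Chen, Handschy, and Lerman \cite{CHL} for ${\rm o}(N^{(p-2)/4})$ spikes. Constant-order results for the rank-one matrix model below its threshold appear in \cite{EKJ}.

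Agreement of mutual informations up to ${\rm o}(N)$ is compatible with the posteriors being mutually singular. It also cannot tell whether the spikes become visible together or separately at $\lambda_c$. Our goal is to settle these two questions, and to find how large $M$ may be before the answers change. As far as we know, the behavior in the critical window was open even for $M=1$.

\section{Outline and summary of results}
We start with the geometry of rank-one tensors. Throughout, $p\ge3$ and $\pP_X$ is supported in $[-D,D]$. Let $P:=\pP_X^{\otimes N}$, $R(x,x'):=x\cdot x'/N$, and
\begin{equation*}
\phi(x):=\sqrt{\frac{\lambda(p-1)!}{N^{p-1}}}\big(x^{\otimes p}-\E x_1^{\otimes p}\big),\qquad K(x,x'):=\langle\phi(x),\phi(x')\rangle.
\end{equation*}
In particular, $\int K(x,x')\,dP(x')=0$. For a small fixed $\epsilon>0$, put
\begin{equation*}
B(x):=\{x':|R(x,x')|>\epsilon\},\qquad K^\circ:=K\1_{|R|\le\epsilon}.
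\end{equation*}
The constants $c,C>0$ never depend on $N$ or $M$, and $N$ is always taken large enough.

\begin{lemma}\label{kernel}
The following hold uniformly in $x,x'\in[-D,D]^N$:
\begin{enumerate}
\item $|K-\lambda NR^p/p|\le C$ and $|K|\le CN(|R|+N^{-1/2})^p$.
\item If $\epsilon$ is small enough, then $\int e^{\theta K^\circ(x,x')}dP(x')\le1+CN^{2-p}$ for $|\theta|\le2$, and $\int|e^{K^\circ(x,x')}-1|\,dP(x')\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Without centering, the kernel is $\lambda(p-1)!N^{1-p}h_p$, where $h_p$ is the complete symmetric polynomial in the entrywise products of $x$ and $x'$. Write $p!h_p$ as a sum over permutations of products of power sums, one for each cycle. The first power sum is $NR$ and the others are ${\rm O}(N)$. The identity contributes $(NR)^p$, and a permutation with $k\le p-2$ fixed points contributes ${\rm O}(|NR|^kN^{(p-k)/2})$. This proves 1) for the uncentered kernel. For $x'\sim P$, the variable $U:=\sqrt NR$ satisfies $\pP(|U|>w)\le2e^{-w^2/(2D^4)}$. Centering therefore changes the kernel by ${\rm O}(N^{1-p/2})$, which preserves 1).

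By 1), $|K^\circ|$ is bounded both by $CN^{1-p/2}(1+|U|)^p$ and by $C\epsilon^{p-2}(1+|U|)^2$, with $C$ independent of $\epsilon$. Also $\E K^\circ=-\E K\1_{|R|>\epsilon}$ is exponentially small. Now use $e^y\le1+y+y^2e^{|y|}$ and $|e^y-1|\le|y|e^{|y|}$.
\end{proof}

Subtracting the known mean from the data affects neither $\Pi_Y$ nor $I_{N,M}$. We may thus write
\begin{equation*}
Y=\sum_{j=1}^M\phi(x_j)+Z,\qquad Y_j:=\phi(x_j)+Z.
\end{equation*}
For a tensor $y$, define the \textit{rank-one weight} and the \textit{rank-one posterior} by
\begin{equation*}
\ell_y(x):=e^{\langle y,\phi(x)\rangle-K(x,x)/2},\qquad\mu_y(dx):=\frac{\ell_y(x)\,dP(x)}{L(y)},
\end{equation*}
where $\ell_y(A):=\int_A\ell_y\,dP$ and $L(y):=\ell_y(\R^N)$. Then $\mu_{Y_j}$ is the posterior of $x_j$ for an observer who is told all the other spikes. Let $\Sym$ denote averaging over the $M!$ orderings of the columns, and let $\TV\in[0,1]$ be the total variation distance. Our first main result is the following.

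\begin{theorem}\label{thm1}
Let $p\ge3$ and $\lambda\ne\lambda_c$. Assume:
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*)]
\item\label{H1} The entries of $X$ are i.i.d. with law $\pP_X$.
\item\label{H2} The law $\pP_X$ is centered, has unit variance, and has bounded support.
\end{enumerate}
Then there are $C,N_0$ such that for all $N\ge N_0$ and all $M\ge1$,
\begin{align}
\big|I_{N,M}-MI_{N,1}+\1_{\lambda>\lambda_c}\ln M!\big|&\le\frac{CM^2}{N^{p-2}},\label{mainMI}\\
\E\TV\big(\Pi_Y,\Sym(\mu_{Y_1}\otimes\cdots\otimes\mu_{Y_M})\big)&\le\frac{CM}{N^{(p-2)/2}}.\label{mainTV}
\end{align}
If $M/N^{(p-2)/2}\to\infty$, the left-hand side of \eqref{mainTV} tends to $1$.
\end{theorem}

\begin{remark}
At fixed $M$, the bound \eqref{mainMI} replaces the ${\rm o}(N)$ error of \cite{HR} by an explicit constant plus ${\rm O}(N^{2-p})$. It needs no assumption on analyticity, on the Lebesgue decomposition of $\pP_X$, or on the parity of $p$. Dividing by $NM$ gives the rank-one limit for all $M={\rm o}(N^{p-1})$. For $\lambda<\lambda_c$, the order of the error in \eqref{mainMI} is attained; see Remark \ref{sharp}.
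\end{remark}

Our second main result describes the transition. Below, $G,G_1,G_2,\ldots$ are independent standard normal variables, $\Phi$ is their distribution function, and
\begin{equation*}
\textrm{T-MMSE}_N:=\frac{p!}{MN^p}\,\E\Big\|\sum_jx_j^{\otimes p}-\E\Big[\sum_jx_j^{\otimes p}\,\Big|\,Y\Big]\Big\|_{\R^{\mathcal I}}^2.
\end{equation*}

\begin{theorem}\label{thm2}
Let $p\ge3$. Assume \ref{H1}, \ref{H2}, and
\begin{enumerate}[label=\upshape(H\arabic*),ref=(H\arabic*),start=3]
\item\label{H3} The maximum in \eqref{lc} is attained at a single point $r_c=\lambda_cq^{p-1}$.
\end{enumerate}
Define
\begin{equation}\label{sigma}
a:=\frac{q^p}{2p},\qquad\sigma^2:=\Var\big(\ln\zeta_{r_c}(\sqrt{r_c}x_0+z)\big)-\frac{p-1}p\lambda_cq^p.
\end{equation}
Then $\sigma^2>0$. Fix $t\in\R$, and let $\lambda=\lambda_c+t/\sqrt N$ and $\pi_t:=\Phi(at/\sigma)$.
\begin{enumerate}
\item If $M={\rm o}(N^{p-3/2})$, then $\textup{T-MMSE}_N\to1-q^p\pi_t$ and
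\begin{equation}\label{window}
\frac{I_{N,M}}M=\frac{\lambda N}{2p}-\sqrt N\,\E(at+\sigma G)_++{\rm o}(\sqrt N).
\end{equation}
If $M$ is not ${\rm o}(N^{p-3/2})$, then \eqref{window} fails for some $t$.
\item If $M$ is fixed, then $N^{-1/2}\ln Z_{N,M}$ converges in law to $\sum_{j=1}^M(at+\sigma G_j)_+$. Moreover, the total variation distance between the laws of $Y$ and $Z$ tends to $1-(1-\pi_t)^M$.
\end{enumerate}
\end{theorem}

\begin{remark}
Hypothesis \ref{H3} says that $0$ and $q$ are the only maximizers of $F(\cdot,\lambda_c)$. It only excludes a triple point. Appendix \ref{appB} verifies it for the Rademacher prior and every $p\ge3$.
\end{remark}

The proofs avoid the matrix-valued variational problem. We instead apply the rank-one weight $\ell_Y$ directly to the rank-$M$ data. Spikes that have a small overlap with $x$ affect $\ell_Y(x)$ only through the parameter
\begin{equation*}
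\beta:=M/N^{p-2},
\end{equation*}
because Lemma \ref{kernel} and independence give
\begin{equation}\label{mgf}
\E\exp\Big(\theta\sum_{j\in J}K^\circ(x,x_j)\Big)\le e^{C\beta},\qquad|\theta|\le2,\quad J\subseteq[M].
\end{equation}
It remains to exclude vectors that have a large overlap with several spikes. Let $\cM_k$ be the set of $x$ that lie in at least $k$ of the sets $B(x_1),\ldots,B(x_M)$.

We say that an event holds \textit{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cN}$. To cover Theorem \ref{thm2}, we allow $\lambda$ to be a convergent sequence. In that case $f=f(\lambda)$, the function $\Psi$ of Section \ref{s3}, and comparisons with $\lambda_c$ refer to the limit.

\begin{proposition}\label{mixed}
There are $c_1,\kappa>0$ such that for $M\le\kappa N^{p-1}$, the following hold w.o.p.:
\begin{enumerate}
\item $\ell_Y(\cM_2)\le e^{N(f-c_1)}$.
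\item If $\lambda<\lambda_c$, then $\ell_Y(\cM_1)\le e^{-c_1N}$.
\end{enumerate}
\end{proposition}

We prove this in Section \ref{s3}. In Section \ref{s4}, we use it to build an approximate posterior for one spike from $Y$ alone. Above $\lambda_c$, the masses $\ell_Y(B(x_j))$ fluctuate by factors of size $e^{{\rm O}(\sqrt N)}$, so each cluster must be normalized separately. We then pass from information to posteriors through an exact identity: $MI_{N,1}-I_{N,M}$ is the relative entropy that remains after one sweep of the column-wise Gibbs sampler. Section \ref{s5} treats the critical window.

\section{Properties of the rank-one weights}\label{s3}
We first collect some standard facts. The function $\ln L(Y_1)$ is $C\sqrt N$-Lipschitz in $Z$, and by Lemma \ref{kernel} it has bounded differences in the entries of $x_1$. Hence
\begin{equation}\label{conc}
\pP\big(|\ln L(Y_1)-\E\ln L(Y_1)|>w\big)\le Ce^{-cw^2/N},\qquad\E\ln L(Y_1)=Nf+{\rm o}(N),
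\end{equation}
where the second statement is \eqref{RS}. Since $L$ is the density of $Y_1$ with respect to $Z$, we have $\E\ln L(Y_1)\ge0$. This fact, Lemma \ref{kernel}, and $\E\ell_Z(x)=1$ also give
\begin{equation}\label{bulk}
\E\frac1{L(Y_1)}=1,\qquad\E\,\ell_{Y_1}(B(x_1)^c)\le2.
\end{equation}
Combining \eqref{conc} and \eqref{bulk}, we obtain
\begin{equation}\label{aligned}
\E\,\mu_{Y_1}(B(x_1)^c)\le e^{-cN}\qquad\text{if }\lambda>\lambda_c.
\end{equation}

Next we recall Kahane's interpolation formula \cite{Kahane}. Let $H_0,H_1$ be independent centered Gaussian fields with bounded covariances $K_0,K_1$, and let $\nu$ be a finite measure. Put $H_s:=\sqrt sH_1+\sqrt{1-s}H_0$ and $\cZ_s:=\int e^{H_s-\E H_s^2/2}d\nu$. For the smooth functions $h$ used below, Gaussian integration by parts gives
\begin{equation}\label{kahane}
\frac d{ds}\E h(\cZ_s)=\frac12\E\big[\cZ_s^2h''(\cZ_s)\langle K_1-K_0\rangle_s\big],
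\end{equation}
where $\langle\cdot\rangle_s$ averages over two independent samples from the Gibbs measure. We use it together with the tangent bound
\begin{equation}\label{tangent}
K\ge Nr(u)R-Nv(u)-C\qquad\text{if $p$ is even or }R\ge-u,
\end{equation}
which holds for $u>0$ by Lemma \ref{kernel}.

For odd $p$, we need Panchenko's form of Talagrand's positivity principle \cite[Thm.~1]{Pan}. For each $\delta>0$, it provides a random field $\mathsf h$ on the unit sphere of $\R^N$ with two properties. Given some auxiliary variables, $\mathsf h$ is centered Gaussian with variance at most $C_\delta$, independently of $N$. If any fixed probability measure on the sphere is reweighted by $e^{\mathsf h}$, then two samples from it have scalar product below $-\delta$ with average probability at most $\delta$.

The next lemma bounds the weight at fixed overlaps with several spikes. For one spike, this approach to the replica symmetric formula is due to El Alaoui and Krzakala \cite{EK}. For $u\in\R^k\setminus\{0\}$, let $r=r(|u|)$, let $y_1,\ldots,y_k$ be independent copies of $\sqrt rx_0+z$, and set
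\begin{equation*}
y_u:=\sum_{j=1}^k\frac{u_j}{|u|}y_j,\qquad\Psi(u):=\E\ln\zeta_r(y_u)-\frac{v(|u|)}2.
\end{equation*}
With $\Psi(0):=0$, the function $\Psi$ is continuous.

\begin{lemma}\label{FP}
We have $\Psi(u)\le F(|u|,\lambda)$. The inequality is strict if $k=1$, $u<0$, and $\pP_X$ is not symmetric. Moreover, for fixed $k$ and $\eta>0$, and with $u(x):=(R(x,x_j))_{j\le k}$, we have w.o.p.
\begin{equation}\label{FPbound}
\int\ell_Z(x)\exp\Big(\frac{\lambda N}p|u(x)|^p-N\Psi(u(x))\Big)dP(x)\le e^{\eta N}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\zeta_r$ is the density of $y_1$ with respect to $z$,
\begin{equation*}
\E\ln\zeta_r(y_u)=\KL(y_u\|z)-\KL(y_u\|y_1).
\end{equation*}
The variables $y_u$ and $y_1$ have the same second moment. By the entropy power inequality \cite{Stam}, the differential entropy of $y_u$ is at least that of $y_1$. So $\KL(y_u\|z)\le\KL(y_1\|z)=\psi(r)$, which proves the first claim. The second holds because $\KL(-y_1\|y_1)>0$ for an asymmetric prior.

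For \eqref{FPbound}, cover $[-D^2,D^2]^k$ by finitely many cubes of side $\eta'$ with nonzero centers. Fix a cube with center $u$, and let $A$ be its preimage under $u(\cdot)$. Condition on the spikes; we may assume $P(A)>0$. Apply \eqref{kahane} with
\begin{equation*}
h=\ln,\qquad H_1=\langle Z,\phi(x)\rangle,\qquad H_0=\sqrt r\,g\cdot x,\qquad\nu=e^{\mathsf h(x/|x|)}\1_AP,
\end{equation*}
where $g\sim\mathcal N(0,I_N)$ and $0/|0|$ is any fixed unit vector. The field $\mathsf h$ changes each endpoint by at most $C_\delta$. If $\delta D^2<|u|$, it ensures that \eqref{tangent}, taken at $|u|$, applies with average probability at least $1-\delta$ for every $s$. As $\delta$ is arbitrary,
\begin{equation*}
\E_Z\ln\ell_Z(A)\le\E_g\ln\int_Ae^{\sqrt rg\cdot x-r|x|^2/2}dP(x)+\frac{Nv(|u|)}2+{\rm o}(N),
\end{equation*}
uniformly in the spikes. Put $\bar x:=\sum_ju_jx_j/|u|$. On $A$, we have $r\,x\cdot\bar x=\lambda N|u|^p+{\rm O}(\eta'N)$. Insert this term in the exponent and drop the restriction to $A$. This gives
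\begin{equation*}
\E_Z\ln\ell_Z(A)+\frac{\lambda N}p|u|^p\le\sum_{i=1}^N\E_g\ln\zeta_r(\sqrt r\bar x_i+g_i)-\frac{Nv(|u|)}2+{\rm O}(\eta'N).
\end{equation*}
The summands are bounded and i.i.d., so the right-hand side is at most $N\Psi(u)+{\rm O}(\eta'N)$ w.o.p. Gaussian concentration in $Z$ removes $\E_Z$ at the cost of another $\eta'N$. Take $\eta'$ small and sum over the cubes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mixed}]
W.o.p., $|R(x_i,x_j)|\le\epsilon^2/(2D^2)$ for all $i\ne j$. Suppose that $x$ lies in $k$ of the sets $B(x_j)$. Applying Cauchy--Schwarz to $x$ and a signed sum of these spikes gives $k^2\epsilon^2\le kD^4+k^2\epsilon^2/2$. Hence $k\le k_0:=2D^4/\epsilon^2$.

Fix $J\subseteq[M]$ with $1\le|J|\le k_0$, and let
\begin{equation*}
V_J:=\int_{\bigcap_{j\in J}B(x_j)}\ell_Z(x)e^{\sum_{j\in J}K(x,x_j)}dP(x).
\end{equation*}
If $|J|\ge2$ and $|u_j|>\epsilon$ for all $j\in J$, then
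\begin{equation*}
\sum_{j\in J}|u_j|^p\le|u|^p-(2^{p/2}-2)\epsilon^p.
\end{equation*}
The gap is positive since $p>2$. Lemmas \ref{kernel} and \ref{FP} therefore give $V_J\le e^{N(f-3c_1)}$ w.o.p. for some $c_1>0$. If $\lambda<\lambda_c$, the same holds for $|J|=1$, because $\sup_{u\ge\epsilon}F(u,\lambda)<0$.

Let $A_J$ be the set of $x$ that lie in $B(x_j)$ exactly for $j\in J$. By \eqref{mgf}, the expectation of $\ell_Y(A_J)$ over the spikes outside $J$ is at most $e^{C\beta}V_J$. Choose $\kappa$ so that $C\beta\le c_1N/2$. Markov's inequality gives $\ell_Y(A_J)\le e^{N(f-2c_1)}$ w.o.p. There are only polynomially many sets $J$, so a union bound finishes the proof.
\end{proof}

The measures $\mu_{Y_1}$ and $\mu_{Y_2}$ are built from the same noise. Samples from them are nevertheless nearly orthogonal.

\begin{lemma}\label{cross}
Given $(X,Z)$, draw $x_1'\sim\mu_{Y_1}$ and $x_2'\sim\mu_{Y_2}$ independently.
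\begin{enumerate}
\item For every $\lambda$, w.o.p. $x_2'\notin B(x_1')\cap B(x_2)$.
\item If $\lambda\ne\lambda_c$, then $\E K(x_1',x_2')^2\le CN^{2-p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $M=2$. Given $(x_2,Y)$, the vectors $x_1$ and $x_1'$ are i.i.d. Hence Proposition \ref{mixed} applies to $Y$ with spikes $x_1',x_2$. We have $\ell_{Y_2}(x)=\ell_Y(x)e^{-K(x,x_1)}$. As $x_2'$ is independent of $x_1$, w.o.p. $K(x_2',x_1)\ge-c_1N/3$. By \eqref{conc}, w.o.p. $L(Y_2)\ge e^{N(f-c_1/3)}$. Together with $\ell_Y(B(x_1')\cap B(x_2))\le e^{N(f-c_1)}$, these facts prove 1).

Now let $\lambda\ne\lambda_c$. Then $x_2'\notin B(x_1')$ w.o.p. Above $\lambda_c$ this follows from 1) and \eqref{aligned}. Below $\lambda_c$ it follows from the same argument with part 2) of Proposition \ref{mixed}.

Put $Y_2':=Y-\phi(x_1')$, which is independent of $x_1'$, and $\varrho:=L(Y_2')/L(Y_2)$. For $0\le w\le N$, let
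\begin{equation*}
A:=\{x\notin B(x_1'):K(x,x_1)\ge-w\}.
\end{equation*}
Since $|K|\le C(1+NR^2)$, we have $\E\mu_{Y_2}(A^c)\le Ce^{-cw}$. For any set $E$,
\begin{equation}\label{change}
\mu_{Y_2}(A\cap E)\le\varrho\,e^w\int_Ee^{K^\circ(x,x_1')}d\mu_{Y_2'}(x).
\end{equation}
For $E=\R^N$, the integral has mean at most $2$, so Markov's inequality gives $\pP(\varrho<e^{-2w}/2)\le Ce^{-cw}$. Exchanging $x_1$ and $x_1'$ inverts $\varrho$. Hence also $\pP(\varrho>2e^{2w})\le Ce^{-cw}$.

Next take $E=\{x:\sqrt N|R(x,x_1')|>b\}$ with $b\le D^2\sqrt N$. By Cauchy--Schwarz and Lemma \ref{kernel}, the integral in \eqref{change} has mean at most $Ce^{-cb^2}$. Thus
\begin{equation*}
\pP(x_2'\in E)\le Ce^{-cw}+Ce^{3w-cb^2}.
\end{equation*}
Choosing $w$ to be a small multiple of $b^2$ shows that $\sqrt NR(x_1',x_2')$ is uniformly sub-Gaussian. Lemma \ref{kernel} now gives 2).
\end{proof}

\section{Rank-one reduction}\label{s4}
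Let $\Delta_M:=I_{N,1}-I(x_1;Y)\ge0$ be the information about one spike that is lost to the other $M-1$. By the chain rule,
\begin{equation}\label{chain}
MI_{N,1}-I_{N,M}=\sum_{m=1}^M\Delta_m.
\end{equation}
For any probability density $Q_Y$ with respect to $P$ that depends only on $Y$, positivity of relative entropy gives
\begin{equation}\label{decoder}
I(x_1;Y)\ge\E\ln Q_Y(x_1).
\end{equation}
Since $K$ is centered, we also have
\begin{equation}\label{I1}
I_{N,1}=\E\ln\frac{\ell_Y(x_1)}{L(Y_1)}=\tfrac12\E K(x_1,x_1)-\E\ln L(Y_1).
\end{equation}

We will use Jensen's inequality in the following form. Suppose that $V>0$, $\E(\ln V)^2\le N^C$, and $V\le V'$ w.o.p., where $V'\ge0$ and $\E V'\le A$ with $A\ge1$. Then
\begin{equation}\label{jensen}
\E\ln V\le\ln A+e^{-cN}.
\end{equation}
Indeed, $\ln V\le\ln A+V'/A-1$ on the good event, and Cauchy--Schwarz handles its complement. The moment condition holds in all our applications, as $|\ln\ell_Y(x)|\le C\sqrt N|Z|+CMN$. Exponentially small errors are absorbed into $C\beta$.

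\begin{proposition}\label{low}
Let $\lambda<\lambda_c$ and $M\le\kappa N^{p-1}$. Then
\begin{equation*}
\Delta_M\le\E\KL(\mu_{Y_1}\|\mu_Y)\le\E\ln L(Y)\le C\beta.
\end{equation*}
\end{proposition}
\begin{proof}
Taking $Q_Y=\ell_Y/L(Y)$ in \eqref{decoder} gives $\Delta_M\le\E\ln L(Y)-\E\ln L(Y_1)$. This difference equals $\E\KL(\mu_{Y_1}\|\mu_Y)$, because $Y-Y_1$ is centered and independent of $Y_1$. By Proposition \ref{mixed}, w.o.p.
\begin{equation*}
L(Y)\le e^{-c_1N}+\int\ell_Z(x)e^{\sum_jK^\circ(x,x_j)}dP(x).
\end{equation*}
Apply \eqref{mgf} and \eqref{jensen}.
\end{proof}

\begin{proposition}\label{high}
After decreasing $\kappa$, the following hold for $M\le\kappa N^{p-1}$:
\begin{enumerate}
\item If $\lambda>\lambda_c$, then $\Delta_M\le\ln M+C\beta$. Moreover, there are probability measures $\rho_{Y,x}$, depending only on $Y$ and $x$, such that $\E\KL(\mu_{Y_1}\|\rho_{Y,x_1})\le C\beta$.
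\item If $\lambda\to\lambda_c$, then $\Delta_M\le\ln M+C+C\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $S_j(x):=\sum_{k\ne j}K^\circ(x,x_k)$ and $U_j:=\bigcup_{k\ne j}B(x_k)$. Both are independent of $Y_j$, and $\ell_Y=\ell_{Y_j}e^{S_j}$ outside $U_j$. For each $x$, we have $\E[\1_{U_j}(x)e^{S_j(x)}]\le Me^{-cN+C\beta}$. After decreasing $c_1$ and $\kappa$, it follows that w.o.p. $\int_{U_j}e^{S_j}d\mu_{Y_j}\le e^{-c_1N}$ for all $j$. Set
\begin{equation*}
\tau:=\exp\big(Nf-N\min\{c_1/3,f/2\}\big).
\end{equation*}
Thus $\tau=1$ in case 2). In case 1), $\tau$ is exponentially large and $\tau/L(Y_1)$ is exponentially small w.o.p. In both cases, \eqref{conc} and Proposition \ref{mixed} give, w.o.p. for all $j$,
\begin{equation}\label{small}
\ell_Y(\cM_2)\le e^{-cN}\tau,\qquad\int_{U_j}\ell_{Y_j}e^{S_j}dP\le e^{-cN}\tau.
\end{equation}

We now divide the weight of each point by the weight of its neighborhood:
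\begin{equation*}
Q_Y(x):=\frac1W\,\frac{\ell_Y(x)}{\tau+\ell_Y(B(x))},\qquad W:=\int\frac{\ell_Y(x)\,dP(x)}{\tau+\ell_Y(B(x))}.
\end{equation*}
By \eqref{decoder} and \eqref{I1},
\begin{equation}\label{split}
\Delta_M\le\Gamma+\E\ln W,\qquad\Gamma:=\E\ln\frac{\tau+\ell_Y(B(x_1))}{L(Y_1)}.
\end{equation}
The set $B(x_1)\setminus\cM_2$ is disjoint from $U_1$. So the ratio defining $\Gamma$ is w.o.p. at most $2\tau/L(Y_1)+\int e^{S_1}d\mu_{Y_1}$. By \eqref{mgf}, \eqref{bulk}, and \eqref{jensen}, we get $\Gamma\le C\beta$ in case 1) and $\Gamma\le C+C\beta$ in case 2).

We turn to $W$. Every $x\notin\cM_2$ lies outside some $U_j$. Moreover, for all $x$ and $j$,
\begin{equation*}
\ell_Y(B(x))\ge\int_{B(x)}\ell_{Y_j}e^{S_j}dP-\int_{U_j}\ell_{Y_j}e^{S_j}dP.
\end{equation*}
Therefore \eqref{small} implies that w.o.p.
\begin{equation*}
W\le e^{-cN}+(1+e^{-cN})\sum_{j=1}^MW_j,\qquad W_j:=\int\frac{\ell_{Y_j}(x)e^{S_j(x)}\,dP(x)}{\tau+\int_{B(x)}\ell_{Y_j}e^{S_j}dP}.
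\end{equation*}
By Cauchy--Schwarz,
\begin{equation*}
\frac1{\tau+\int_{B(x)}\ell_{Y_j}e^{S_j}dP}\le\frac{\tau+\int_{B(x)}\ell_{Y_j}e^{-S_j}dP}{\big(\tau+\ell_{Y_j}(B(x))\big)^2}.
\end{equation*}
Both $\E e^{S_j(x)}$ and $\E e^{S_j(x)-S_j(x')}$ are at most $e^{C\beta}$, by \eqref{mgf} and Cauchy--Schwarz. Averaging first over the spikes other than $x_j$, we find
\begin{equation*}
\E W_j\le e^{C\beta}\,\E\int\frac{L(Y_j)\,d\mu_{Y_j}(x)}{\tau+\ell_{Y_j}(B(x))}=e^{C\beta}\,\E\frac{L(Y_j)}{\tau+\ell_{Y_j}(B(x_j))}\le e^{C\beta}\Big(1+\frac2\tau\Big).
\end{equation*}
The equality holds because $\mu_{Y_j}$ is the law of $x_j$ given $Y_j$, and the last step is \eqref{bulk}. By \eqref{jensen},
\begin{equation*}
\E\ln W\le\ln M+2/\tau+C\beta.
\end{equation*}
Inserting this in \eqref{split} proves both bounds on $\Delta_M$.

Finally, in case 1), define
\begin{equation*}
\rho_{Y,x}(dx'):=\frac{\1_{B(x)}(x')+\tau/L(Y)}{\tau+\ell_Y(B(x))}\,\ell_Y(x')\,dP(x').
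\end{equation*}
As in Proposition \ref{low}, $\int\ln(\ell_{Y_1}/\ell_Y)\,d\mu_{Y_1}$ has mean zero. Hence
\begin{equation*}
\E\KL(\mu_{Y_1}\|\rho_{Y,x_1})\le\Gamma+\E\big[\mu_{Y_1}(B(x_1)^c)\,|\ln(L(Y)/\tau)|\big],
\end{equation*}
and the last term is exponentially small by \eqref{aligned}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $M>\kappa N^{p-1}$, then \eqref{mainTV} is trivial. So is \eqref{mainMI}, since $0\le I_{N,M}\le MI_{N,1}\le CMN$ and $N+\ln M\le C\beta$. For these two bounds we may therefore assume $M\le\kappa N^{p-1}$. By \eqref{chain} and Propositions \ref{low} and \ref{high},
\begin{equation}\label{upper}
MI_{N,1}-I_{N,M}\le\1_{\lambda>\lambda_c}\ln M!+CM\beta.
\end{equation}

\textit{One Gibbs sweep.} For $j=1,\ldots,M$ in turn, draw
\begin{equation*}
\tilde x_j\sim\mu_{\tilde Y_j},\qquad\tilde Y_j:=Y-\sum_{k<j}\phi(\tilde x_k)-\sum_{k>j}\phi(x_k).
\end{equation*}
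Let $\Theta$ be the law of $\tilde X=(\tilde x_1,\ldots,\tilde x_M)$ given $(X,Z)$. Each step resamples one column from its conditional law. Hence every hybrid $(\tilde x_{\le j},x_{>j},Y)$ has the law of $(X,Y)$. In particular, $(\tilde x_j,\tilde Y_j)$ has the law of $(x_1,Y_1)$. It follows that
\begin{equation}\label{sweep}
\E\KL(\Theta\|\Pi_Y)=\sum_{j=1}^M\E\ln\frac{d\mu_{\tilde Y_j}}{dP}(\tilde x_j)-\E\ln\frac{d\Pi_Y}{dP^{\otimes M}}(\tilde X)=MI_{N,1}-I_{N,M}.
\end{equation}
As $\Pi_Y$ is invariant under permutations of the columns,
\begin{equation}\label{pyth}
\KL(\Theta\|\Pi_Y)=\KL(\Theta\|\Sym\Theta)+\KL(\Sym\Theta\|\Pi_Y).
\end{equation}
The first term on the right is the mutual information, given $(X,Z)$, between a uniform permutation and the tuple $\tilde X$ reordered by it.

Let $\lambda>\lambda_c$. Then w.o.p. $\tilde x_j\in B(x_j)$, by \eqref{aligned} applied to the hybrid before step $j$. For $k>j$, the vectors $\tilde x_j$ and $x_k$ are independent, so w.o.p. $\tilde x_j\notin B(x_k)$. Thus w.o.p. $j=\max\{k:\tilde x_j\in B(x_k)\}$ for every $j$, and the permutation can be read off. Fano's inequality gives
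\begin{equation*}
\E\KL(\Theta\|\Sym\Theta)\ge\ln M!-e^{-cN}.
\end{equation*}
For $\lambda<\lambda_c$, we only use that this term is nonnegative. In both cases, \eqref{upper}--\eqref{pyth} yield \eqref{mainMI} and
\begin{equation}\label{mixing}
\E\KL(\Sym\Theta\|\Pi_Y)\le CM\beta.
\end{equation}

\textit{From the sweep to the product.} Put $\rho_{Y,x}:=\mu_Y$ if $\lambda<\lambda_c$. The triples $(\tilde Y_j,Y,x_j)$ and $(Y_j,Y,x_j)$ have the same law. By the chain rule and Propositions \ref{low} and \ref{high},
\begin{equation*}
\E\KL\Big(\Theta\,\Big\|\bigotimes_j\rho_{Y,x_j}\Big)=\E\KL\Big(\bigotimes_j\mu_{Y_j}\,\Big\|\bigotimes_j\rho_{Y,x_j}\Big)\le CM\beta.
\end{equation*}
Apply Pinsker's inequality to these two bounds and to \eqref{mixing}. Since $\Sym$ contracts total variation, the triangle inequality gives \eqref{mainTV}.

\textit{The converse.} Suppose that $M^2N^{2-p}\to\infty$. We separate the two measures with the symmetric statistic
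\begin{equation*}
T(X'):=\sum_{j<k}K(x_j',x_k').
\end{equation*}
If $X'\sim\Pi_Y$, then unconditionally $X'\sim P^{\otimes M}$. In that case $\E T^2\le CM^2N^{2-p}$, so $T={\rm o}_{\pP}(M^2N^{2-p})$.

Now let $X'\sim\bigotimes_j\mu_{Y_j}$. Given $Z$, its columns are i.i.d. Put
\begin{equation*}
m:=\E[\phi(x_1')\mid Z],\qquad\Sigma:=\E[\phi(x_1')\phi(x_1')^\intercal\mid Z].
\end{equation*}
By Lemma \ref{cross}, $\E\|\Sigma\|_{\rm F}^2=\E K(x_1',x_2')^2\le CN^{2-p}$. To bound $|m|$ from below, note that $Z':=Y_1-\phi(x_1')$ is standard normal and independent of $x_1'$, and that
\begin{equation}\label{energy}
\langle Z,\phi(x_1')\rangle=\langle Z',\phi(x_1')\rangle+K(x_1',x_1')-K(x_1',x_1).
\end{equation}
The first two terms on the right sum to $\lambda N/p+{\rm O}(\sqrt N)$ in $L^1$. A positive maximizer of $F(\cdot,\lambda)$ satisfies $u=2\psi'(r(u))$. By the I-MMSE relation \cite{GSV}, $2\psi'=1-\mathrm{mmse}<1$, so the maximizers form a compact subset of $[0,1)$. Lemma \ref{FP} with $k=1$ and \eqref{conc} then show that $|R(x_1',x_1)|\le1-c$ w.o.p.

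Consequently, $\E(cN-\langle Z,\phi(x_1')\rangle)_+={\rm o}(N)$ for some $c>0$. By Jensen's inequality, the same holds for $\langle Z,m\rangle$. Since $|Z|^2\le N^p$ w.o.p., we conclude that $|m|^2\ge cN^{2-p}$ with probability tending to one. Finally,
\begin{equation*}
\E[T\mid Z]=\binom M2|m|^2,\qquad\Var(T\mid Z)\le M^3|m|^2\|\Sigma\|_{\rm F}+M^2\|\Sigma\|_{\rm F}^2,
\end{equation*}
and $\|\Sigma\|_{\rm F}/(M|m|^2)\to0$ in probability. By Chebyshev's inequality, $T\ge cM^2N^{2-p}$ with probability tending to one. This proves the last claim.
\end{proof}

\begin{remark}\label{sharp}
Bound the entropy of each entry of $Y$ by that of a Gaussian, and use $w-\ln(1+w)\ge c\min\{w,w^2\}$ for the entries with distinct indices. This gives
\begin{equation}\label{gauss}
I_{N,M}\le\tfrac M2\E K(x_1,x_1)-cM\min\{\beta,N\}.
\end{equation}
For $\lambda<\lambda_c$, Proposition \ref{low} with $M=1$ gives $\E\ln L(Y_1)\le CN^{2-p}$. By \eqref{I1}, it follows that $MI_{N,1}-I_{N,M}\ge cM^2/N^{p-2}$ for $C\le M\le N^{p-1}$.
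\end{remark}

\section{The critical window}\label{s5}
In this section we assume \ref{H3} and take $\lambda=\lambda_c+t/\sqrt N$ and $\epsilon<q/2$. Write $r=r(q)$ and $v=v(q)$, and let $v_c$ be the value of $v$ at $t=0$. Since $F(q,\lambda_c)=0$ and $q=2\psi'(r_c)$,
\begin{equation}\label{slope}
NF(q,\lambda)=at\sqrt N+{\rm O}(1).
\end{equation}
The inequality $\sigma^2>0$ is proved in Appendix \ref{appA}. We study the weight near the spike,
\begin{equation*}
\xi_N(t):=N^{-1/2}\ln\ell_{Y_1}(B(x_1)).
\end{equation*}
By \eqref{bulk},
\begin{equation}\label{pospart}
\ln L(Y_1)=\sqrt N\,\xi_N(t)_++{\rm O}_{\pP}(1).
\end{equation}

\begin{proposition}\label{clt}
The variable $\xi_N(t)$ converges in law to $at+\sigma G$.
\end{proposition}
\begin{proof}
Pass to a subsequence along which $\xi_N(0)$ converges in law to some $\xi\in[-\infty,\infty]$. We bound $\xi$ in stochastic order from both sides, after adding an independent Gaussian. Interpolation was used for free energy fluctuations in a similar spirit by Guerra and Toninelli \cite{GT}.

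\textit{Step 1: localization and dependence on $t$.} For small $\eta>0$, let $A_\eta:=\{x:|R(x,x_1)-q|\le\eta\}$. By Lemma \ref{FP} and \ref{H3}, the set $B(x_1)\setminus(A_\eta\cup-A_\eta)$ has $\ell_{Y_1}$-weight at most $e^{-cN}$ w.o.p. So does $-A_\eta$ if $p$ is odd or $\pP_X$ is not symmetric. In the remaining case, $-A_\eta$ and $A_\eta$ have equal weight. Hence $\xi_N(t)$ and $N^{-1/2}\ln\ell_{Y_1}(A_\eta)$ have the same limits in law.

Let $\mathcal T$ be the set of $x\in B(x_1)$ for which the three quantities
\begin{equation*}
K(x,x),\qquad K(x,x_1),\qquad\langle Z,\phi(x)\rangle,
\end{equation*}
computed at $t=0$, are within $\eta N$ of $\lambda_cN/p$ times $1$, $q^p$, and $1-q^p$, respectively. By \eqref{energy}, a sample $x\sim\mu_{Y_1}$ satisfies w.o.p.
\begin{equation*}
|K(x,x)-\lambda N/p|\le\eta N/4,\qquad|\langle Z,\phi(x)\rangle-K(x,x)+K(x,x_1)|\le\eta N/4.
\end{equation*}
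Moreover, $L(Y_1)\le e^{\delta N}$ w.o.p. for every $\delta>0$, since $f=0$. With the previous paragraph, this shows that $\ell_{Y_1}(B(x_1)\setminus\mathcal T)\le e^{-cN}$ w.o.p., for each fixed $t$.

Keep $(x_1,Z)$ fixed and move the SNR from $\lambda_c$ to $\lambda$. On $\mathcal T$, this changes $\ln\ell_{Y_1}(x)$ by
\begin{equation*}
t\sqrt N\Big(\frac{1-q^p}{2p}+\frac{q^p}p-\frac1{2p}+{\rm O}(\eta)\Big)=\sqrt N\,(at+{\rm O}(\eta)).
\end{equation*}
As $\eta$ is arbitrary, $\xi_N(t)\to\xi+at$ in law along our subsequence, for every $t$.

In the next two steps, $\chi(w):=(1+e^{-b(w-w_0)})^{-1}$ with $b>0$ and $w_0\in\R$. These functions satisfy $|\chi''|\le b\chi'$, and they determine stochastic order on $[-\infty,\infty]$.

\textit{Step 2: lower bound.} Apply \eqref{kahane} with $\nu=P$ and
\begin{equation*}
H_1=\langle Z,\phi(x)\rangle+\sqrt{Nv}\,G,\qquad H_0=\sqrt r\,g\cdot x,\qquad h(w)=w\,\chi\Big(\frac{\ln w-Nv/2}{\sqrt N}\Big).
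\end{equation*}
Here $0\le wh''(w)\le CN^{-1/2}$. By \eqref{tangent}, $K_1-K_0\ge-C$, unless $p$ is odd and the two samples fall in $E:=\{R<-q/2\}$.

Suppose that $p$ is odd. The term in $G$ multiplies $\cZ_s$ by an independent factor of mean one, so it can be omitted in $\E[\cZ_s\langle\1_E\rangle_s]$. Using $\langle\1_E\rangle_s^2\le\langle\1_E\rangle_s$, we get
\begin{equation}\label{negative}
\E[\cZ_s\langle\1_E\rangle_s]\le\Big(\iint_Ee^{sK+(1-s)NrR}\,dP\,dP\Big)^{1/2}\le e^{-cN}.
\end{equation}
Thus $\E h(\cZ_1)\ge\E h(\cZ_0)-{\rm o}(1)$ for every $p$.

Weighting by $\cZ_s$ amounts to planting a spike. Under this weighting, $\ln\cZ_1-Nv/2$ has the law of $\ln L(Y_1)+\sqrt{Nv}\,G$. Likewise, $\ln\cZ_0$ becomes a sum of $N$ independent copies of $\ln\zeta_r(\sqrt rx_0+z)$. The central limit theorem, \eqref{slope}, and \eqref{pospart} give
\begin{equation*}
(\xi+at)_++\sqrt{v_c}\,G\ \ge_{\rm st}\ at+\sqrt{\sigma^2+v_c}\,G,
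\end{equation*}
where $G$ is independent of $\xi$. Subtracting $at$ and letting $t\to\infty$, we obtain
\begin{equation}\label{stlow}
\xi+\sqrt{v_c}\,G\ \ge_{\rm st}\ \sqrt{\sigma^2+v_c}\,G.
\end{equation}

\textit{Step 3: upper bound.} Let $t=0$, condition on $x_1$, and write $u=u(x):=R(x,x_1)$. We now let the point of tangency depend on the configuration. Apply \eqref{kahane} with $h(w)=\chi(N^{-1/2}\ln w)$ and
\begin{equation*}
H_1=\langle Z,\phi(x)\rangle+\sqrt{Nv(u)}\,G,\qquad H_0=\sqrt{r(u)}\,g\cdot x,\qquad\nu=\1_{A_\eta}e^{K(x,x_1)+Nv(u)/2}P.
\end{equation*}
This time,
\begin{equation}\label{hbound}
0\le-w^2h''(w)\le CN^{-1/2}\min\{1,w^{b/\sqrt N}\}.
\end{equation}
Since $r(\cdot)$ and $v(\cdot)$ are power functions, two samples with overlaps $u,u'$ have
\begin{equation*}
K_1-K_0=K+Nv(\sqrt{uu'})-Nr(\sqrt{uu'})R.
\end{equation*}
By \eqref{tangent}, this is again at least $-C$, unless $p$ is odd and the pair lies in $E$.

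To handle odd $p$, compare with the planted weight
\begin{equation*}
\omega_s(x):=\exp\Big(\sqrt s\langle Z,\phi(x)\rangle+sK(x,x_1)-\tfrac s2K(x,x)+\sqrt{(1-s)r}\,g\cdot x+(1-s)r\big(x\cdot x_1-\tfrac12|x|^2\big)\Big)
\end{equation*}
and its integral $\Omega_s:=\int\omega_s\,dP$. For each $s$, the following hold w.o.p., uniformly in $s$, with $C$ and $c_2$ independent of $\eta$:
\begin{enumerate}
\item[(i)] The integrand of $\cZ_s$ with respect to $P$ is at most $e^{C\eta N-(1-s)Nv/2}\omega_s$. This follows by subtracting exponents, using $|u-q|\le\eta$, $|G|\le\eta\sqrt N$, and $|g|\le2\sqrt N$.
\item[(ii)] We have $\iint_E\omega_s\omega_s\,dP\,dP\le e^{-c_2N}\Omega_s^2$, by \eqref{negative} and Markov's inequality.
\item[(iii)] We have $\Omega_s\le e^{(1-s)Nv/2+\eta N}$. Indeed, \eqref{kahane} with $w\ln w$ in place of $h$, together with \eqref{tangent} and \eqref{negative}, gives $\frac d{ds}\E\ln\Omega_s\ge-Nv/2-C$. Also $\E\ln\Omega_1={\rm o}(N)$, and $\ln\Omega_s$ concentrates as in \eqref{conc}.
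\end{enumerate}
Hence $\cZ_s^2\langle\1_E\rangle_s\le e^{(C\eta-c_2)N}$ w.o.p. For small $\eta$, this makes $\langle\1_E\rangle_s$ exponentially small whenever $\cZ_s\ge e^{-\eta N}$. If instead $\cZ_s<e^{-\eta N}$, the factor \eqref{hbound} is at most $e^{-b\eta\sqrt N}$. Since $|K_1-K_0|\le CN$, the set $E$ contributes ${\rm o}(1)$ to \eqref{kahane}. Thus $\E h(\cZ_1)\le\E h(\cZ_0)+{\rm o}(1)$ for every $p$.

It remains to evaluate the endpoints. At $s=1$,
\begin{equation*}
\ln\cZ_1=\ln\ell_{Y_1}(A_\eta)+\sqrt{Nv_c}\,G+{\rm O}(\eta\sqrt N|G|).
\end{equation*}
At $s=0$, use $K(x,x_1)=r(u)\,x\cdot x_1-Nv(u)+{\rm O}(1)$. Divide the range of $u$ into intervals of length at most $1/N$. On each interval, freeze $r(u)$ and $v(u)$ and then drop the constraint on $x$. This gives
\begin{equation*}
\ln\cZ_0\le\sup_{|u-q|\le\eta}\big\{NF(u,\lambda_c)+\Lambda(u)\big\}+{\rm O}_{\pP}(\ln N),
\end{equation*}
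where
\begin{equation*}
\Lambda(u):=\sum_{i=1}^N\Big(\ln\zeta_{r(u)}\big(\sqrt{r(u)}\,x_{1i}+g_i\big)-\psi(r(u))\Big).
\end{equation*}
Here $F(u,\lambda_c)\le0$. The derivative $\Lambda'(u)$ is a sum of centered i.i.d. terms of bounded variance, so $\E\sup_u|\Lambda(u)-\Lambda(q)|\le C\eta\sqrt N$. Apply the central limit theorem to $\Lambda(q)$ and let $\eta\to0$. We obtain the reverse of \eqref{stlow}.

The two sides of \eqref{stlow} therefore have the same law. So $\xi$ is finite, and dividing characteristic functions gives $\xi\sim\mathcal N(0,\sigma^2)$. As the subsequence was arbitrary, Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\textit{Part 1).} By Proposition \ref{clt} and \eqref{pospart}, $N^{-1/2}\ln L(Y_1)\to(at+\sigma G)_+$ in law. By \eqref{conc}, the means converge too. Since $\E K(x_1,x_1)=\lambda N/p+{\rm O}(1)$, equation \eqref{I1} gives \eqref{window} for $M=1$. For $M={\rm o}(N^{p-3/2})$, Proposition \ref{high} and \eqref{chain} give
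\begin{equation*}
0\le I_{N,1}-I_{N,M}/M\le\ln M+C+C\beta={\rm o}(\sqrt N),
\end{equation*}
which proves \eqref{window} in general.

By the I-MMSE relation, $I_{N,M}$ is concave in $\lambda$ with derivative $\frac{NM}{2p}\,\textrm{T-MMSE}_N$. Derivatives of concave functions converge wherever the limit is differentiable, so we may differentiate \eqref{window} in $t$. This yields $\textrm{T-MMSE}_N\to1-2pa\pi_t=1-q^p\pi_t$.

If $\beta\ge c\sqrt N$ along a subsequence, then \eqref{gauss} gives $I_{N,M}/M\le\lambda N/(2p)-c'\sqrt N$ for large $N$, with $c'$ independent of $t$. This contradicts \eqref{window} for sufficiently negative $t$.

\textit{Part 2): independence.} Let $\chi$ now be a smooth function whose derivative has compact support in $(0,\infty)$. Put $\chi_j':=\chi'(N^{-1/2}\ln L(Y_j))$, and take $x_1',x_2'$ as in Lemma \ref{cross}. The Gaussian Poincar\'e inequality gives
\begin{equation*}
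\Var\big(\E[\chi(N^{-1/2}\ln L(Y_1))\mid Z]\big)\le N^{-1}\E[\chi_1'\chi_2'K(x_1',x_2')].
\end{equation*}
If $\chi_2'\ne0$, then $L(Y_2)\ge e^{c\sqrt N}$. So $\pP(\chi_2'\ne0,\ x_2'\notin B(x_2))\to0$ by \eqref{bulk}. By part 1) of Lemma \ref{cross}, the variance is thus at most $C\epsilon^p+{\rm o}(1)$, with $C$ independent of $\epsilon$. As $\epsilon$ can be taken arbitrarily small, it tends to zero.

Therefore the conditional law of $N^{-1/2}\ln L(Y_1)$ given $Z$ converges in probability to the law of $(at+\sigma G)_+$. Given $Z$, the $Y_j$ are i.i.d. Hence the variables $N^{-1/2}\ln L(Y_j)$ converge jointly to the independent variables $(at+\sigma G_j)_+$.

\textit{Part 2): the partition function.} The mean that we removed from \eqref{model} has squared norm ${\rm O}(N^{1-p/2})$, and scalar product ${\rm O}(N^{1-p/2})$ with every $\phi(x)$. So centering changes $\ln Z_{N,M}$ by ${\rm o}_{\pP}(1)$ and the total variation distance by ${\rm o}(1)$. For the centered data, Bayes' rule gives
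\begin{equation*}
\ln Z_{N,M}-\sum_j\ln L(Y_j)=\sum_{j<k}K(x_j,x_k)+\sum_j\ln\frac{\mathsf p(x_j\mid x_{\ne j},Y)}{\mathsf p(x_j\mid x_{>j},Y)},
\end{equation*}
where $\mathsf p$ denotes conditional densities with respect to $P$. The $j$-th logarithm has mean $\Delta_j={\rm O}(1)$, and the reciprocal of its argument has mean one. It is therefore bounded in $L^1$. The whole right-hand side is ${\rm O}_{\pP}(1)$, which proves the limit law.

\textit{Part 2): detection.} By Lemma \ref{kernel} and $\E\ell_Z(x)=1$, we have $\E|\ell_{Y_1}(B(x_1)^c)-L(Z)|\to0$. Hence
\begin{equation*}
L(Y_1)=L(Z)+e^{\sqrt N\xi_N(t)}+{\rm o}_{\pP}(1).
\end{equation*}
The limit of $\xi_N(t)$ has no atom at zero, so the conditional convergence above gives $\pP(\xi_N(t)<0\mid Z)\to1-\pi_t$ in probability. For continuous $\varphi$ with compact support in $[0,\infty)$, it follows that
\begin{equation*}
\E[L(Z)\varphi(L(Z))]=\E\varphi(L(Y_1))=(1-\pi_t)\,\E\varphi(L(Z))+{\rm o}(1).
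\end{equation*}
The variables $L(Z)$ are tight, and this identity forces
\begin{equation}\label{null}
L(Z)\to1-\pi_t\quad\text{in probability}.
\end{equation}
Let $\pP_m$ be the law of the centered rank-$m$ data. By \eqref{null}, $\pP_1\ge(1-\pi_t)\pP_0$ up to a measure of mass ${\rm o}(1)$. Convolving with the law of $m-1$ further spikes gives $\pP_m\ge(1-\pi_t)\pP_{m-1}$ in the same sense. Therefore
\begin{equation*}
\TV(\pP_M,\pP_0)\le1-(1-\pi_t)^M+{\rm o}(1).
\end{equation*}
Conversely, the event $\{Z_{N,M}>e^{\delta\sqrt N}\}$ has $\pP_0$-probability at most $e^{-\delta\sqrt N}$. By the limit law, its $\pP_M$-probability tends to $1-(1-\pi_t)^M$ as $N\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Conclusion}
For $p\ge3$, the equivalence between rank $M$ and rank one holds far below the scale of the free entropy. If $\lambda\ne\lambda_c$ and $M\ll N^{(p-2)/2}$, superposing the spikes loses asymptotically nothing except their labels. By \eqref{mixing}, one Gibbs sweep started from equilibrium then produces an almost independent posterior sample, up to the order of the columns. At $\lambda_c$, the jump of the tensor-MMSE is rounded into a Gaussian profile. For fixed $M$, the number of spikes that contribute to $\ln Z_{N,M}$ at order $\sqrt N$ is asymptotically binomial with parameters $M$ and $\pi_t$. The limit \eqref{null} is the tensor counterpart of the critical behavior of the random energy model \cite{BKL}.

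Some questions remain open. We have not identified the leading constant of the ${\rm O}(M^2/N^{p-2})$ term in \eqref{mainMI}, and we have shown that its order is sharp only below $\lambda_c$. Inside the window, we have not proved factorization in total variation. Finally, when $M\asymp N^{p-3/2}$, recovering some spikes should lower the effective noise for the others by an amount comparable to the width of the window. We expect the independent thresholds of Theorem \ref{thm2} to become coupled there, as in a random-field Curie--Weiss model at zero temperature.

\appendices
\section{Positivity of the variance}\label{appA}
Let $r=r_c$ and $y=\sqrt rx_0+z$. Put $m(y):=\E[x_0\mid y]$ and $w(y):=\Var(x_0\mid y)>0$, and let $e^{-V}$ be the density of $y$. Then
\begin{equation*}
(\ln\zeta_r)'=\sqrt r\,m,\qquad m'=\sqrt r\,w,\qquad V''=1-rw.
\end{equation*}
By \cite{GSV} and \cite[Prop.~9]{GWSV}, $2\psi'(r)=\E m^2=q$ and $2\psi''(r)=\E w^2$. The second-order condition at the maximum in \eqref{lc} is $r\psi''(r)\le\psi'(r)/(p-1)$, that is, $r\E w^2\le q/(p-1)$.

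Set $S:=V'm-m'$. Integration by parts gives $\E S=0$, $\E[S\ln\zeta_r]=\sqrt r\,q$, and
\begin{equation*}
\E S^2=\E[(m')^2+V''m^2]=r\E w^2+q-r\E[wm^2]<\frac{pq}{p-1}.
\end{equation*}
By Cauchy--Schwarz,
\begin{equation*}
\Var(\ln\zeta_r(y))\ge\frac{rq^2}{\E S^2}>\frac{p-1}prq=\frac{p-1}p\lambda_cq^p.
\end{equation*}
Hence $\sigma^2>0$.

\section{Uniqueness for the Rademacher prior}\label{appB}
For the uniform prior on $\{-1,1\}$, we have $1-2\psi'(r)=e^{-r/2}\,\E\operatorname{sech}(\sqrt rz)$. The function $\operatorname{sech}$ is the characteristic function of the density $\frac12\operatorname{sech}(\pi w/2)$. Therefore
\begin{equation*}
\psi''(r)=\frac14\int_0^\infty\frac{1+w^2}{\cosh(\pi w/2)}e^{-r(1+w^2)/2}dw=\frac14\int_0^\infty e^{-r(1+w^2)/2}\prod_{k\ge1}\Big(1+\frac{w^2}{(2k+1)^2}\Big)^{-1}dw.
\end{equation*}
The last integrand is log-concave in $(\ln r,\ln w)$. By Pr\'ekopa's theorem, $\psi''(e^s)$ is log-concave in $s$. Since $\psi(0)=\psi'(0)=0$, two more applications show that $\psi(e^s)$ is log-concave. The maximizers in \eqref{lc} thus form an interval. If this interval had positive length, the analytic function $\psi$ would be a multiple of $r^{p/(p-1)}$ on $(0,\infty)$. This contradicts $\psi(r)\sim r^2/4$ as $r\to0$. Hence \ref{H3} holds for every $p\ge3$.

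\end{document}
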